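\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tG}{\widetilde{\mathcal{G}}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\tU}{\widetilde{U}}
\newcommand{\tmu}{\tilde{\mu}}
\newcommand{\tpi}{\tilde{\pi}}
\newcommand{\tl}{\tilde{\ell}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\norm}[1]{\|#1\|}

\title{A short proof of stability for Wasserstein information criteria}
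\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein information criteria rank experiments by the expected cost of transporting the prior to the posterior. For Gaussian noise, Helin, Marzouk and Rojo-Garcia proved stability bounds for these criteria, and for the posterior itself, under perturbations of the likelihood or the prior. We derive all of their stability bounds from one theorem with an elementary proof of about a page. The argument treats both kinds of perturbation at once and needs no pointwise estimate of the normalization constant. It gives explicit, dimension-free constants and removes their smallness condition on the forward map. A second short argument eliminates the uncontrolled posterior term from their bound for the Wasserstein-$2$ criterion.
\end{abstract}

\section{Introduction}

In Bayesian optimal experimental design (OED), an experiment is chosen by maximizing an expected utility \cite{chaloner}. This utility is rarely computed for the exact model: the forward map is replaced by a surrogate, and the prior by a finite sample. One therefore needs to know how much such replacements can change it.

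We consider observations of the form
\begin{equation}
\label{eq:model}
Y=\G(X)+\epsilon,\qquad X\sim\mu,\quad \epsilon\sim\mathcal N(0,\Gamma),
\end{equation}
where $X$ takes values in a separable Hilbert space $\X$, the map $\G:\X\to\R^d$ is Borel, $\epsilon$ is independent of $X$, and $\Gamma$ is invertible. The design is fixed and omitted from the notation. With $\pi$ denoting the density of $Y$ (the evidence) and $\mu^y$ the posterior, Helin, Marzouk and Rojo-Garcia \cite{HMR} proposed the criterion
\begin{equation}
\label{eq:Up}
U_p=\E^{\pi(y)}W_p^p(\mu,\mu^y).
\end{equation}
Their main result is a stability theory in three parts. It controls $U_1$ and the evidence-averaged posterior error under perturbations of $\G$ \cite[Thm.~3.4]{HMR} and of $\mu$ \cite[Thm.~3.5]{HMR}, and it gives a partial bound for $U_2$ \cite[Thm.~3.7]{HMR}.

The proof in \cite{HMR} passes through twelve auxiliary statements. It estimates likelihoods and normalization constants pointwise by Gaussian functions of $y$, and then balances the exponents so that their quotients are integrable. The balancing requires $L_1^2<CL_2$, where $L_1$ is the Lipschitz constant of $\G$ and $L_2$ is the sub-Gaussian exponent of the prior.

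In this paper we avoid these quotients. If a Kantorovich test function is centred at one of the two posteriors, the normalization constant of that posterior disappears, and the other one cancels against the evidence. What remains is a posterior moment averaged over data from the other model, which Jensen's inequality controls.

\subsection{Our contribution}

\begin{itemize}
\item We prove Theorem \ref{thm:main}, in which the prior and the forward map are perturbed together. Theorems 3.4, 3.5 and 3.7 of \cite{HMR} follow by choosing a coupling of the priors. Beyond textbook properties of $W_p$, the proof uses two Gaussian computations and the Jensen, Cauchy--Schwarz and triangle inequalities.
\item The proof needs no relation between $L_1$ and $L_2$, so the bounds hold at every noise level. Relaxing that relation was posed as a problem in \cite[Sec.~5]{HMR}.
\item As a supplement, Theorem \ref{thm:moments} bounds the perturbation of every $U_p$ under polynomial moment conditions. For $p=2$, it removes the posterior term left in \cite[Thm.~3.7]{HMR}.
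\end{itemize}

\subsection{Literature overview}

The criterion \eqref{eq:Up} also appears in OED in \cite{kerrigan}. It was studied earlier as a measure of dependence by Wiesel \cite{wiesel}, who proved continuity in the adapted Wasserstein distance. Posterior stability for fixed data is treated in \cite{sprungk,garbuno}. We take from \cite{garbuno,HMR} the idea of combining Kantorovich duality with a coupling of the priors.

The closest work after \cite{HMR} is that of Wu, Liang and Yang \cite{WLY} on utilities defined by integral probability metrics. Their Theorem 4.1 bounds the effect of a likelihood perturbation by a weighted $L^1$ distance, which already gives a short route to claim (ii) of \cite[Thm.~3.4]{HMR}. Their Theorem 4.2 treats prior perturbations. For $W_1$, it assumes that the Lipschitz constant of the likelihood in $x$ is integrable in $y$, which fails for $\G(x)=x$ on $\R$. Neither theorem concerns the posterior error or $U_2$. They centre test functions at the perturbed prior, whereas we centre at the perturbed posterior.

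Our other tools are also known. The use of Cauchy--Schwarz with the Hellinger distance is standard \cite{stuart}, and was applied to the expected information gain in \cite[Lemma~3.7]{duong}. Lemma \ref{lem:moment} is an instance of the Donsker--Varadhan entropy inequality, used with a square-exponential moment in the spirit of \cite{BV}. Splitting off the common part of two measures is classical \cite[Thm.~6.15]{villani}. It is used for conditional laws in \cite{AHP}, under a pointwise assumption on conditional moments, and related decompositions of transport plans appear in \cite{SH}. What is new here is the way these tools are combined, and the resulting bounds.

Section \ref{sec:W} collects the facts we need about Wasserstein distances. Section \ref{sec:stability} contains the complete proof of the three stability theorems. Section \ref{sec:moments} gives the supplementary result, and Section \ref{sec:conclusions} concludes.

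\section{Wasserstein distance and information criteria}
\label{sec:W}

\subsection{Wasserstein information criterion}

For a Borel probability measure $\mu$ on $\X$, let $M_p(\mu)=\int\norm{x}^p\mu(dx)$. For $p\ge1$, the quantity $W_p^p(\mu_1,\mu_2)$ is the infimum of $\E\norm{X_1-X_2}^p$ over all couplings $X_1\sim\mu_1$, $X_2\sim\mu_2$.

\begin{proposition}[{\cite[Chs.~4--6]{villani}}]
\label{prop:W}
On probability measures with finite $p$-th moment, $W_p$ is a metric and the infimum is attained. Moreover,
\begin{itemize}
\item[(1)] $W_p\le W_q$ for $p\le q$, and $W_p^p(\mu_1,\mu_2)\le2^{p-1}(M_p(\mu_1)+M_p(\mu_2))$;
\item[(2)] $W_1(\mu_1,\mu_2)=\sup\int f\,d(\mu_1-\mu_2)$, the supremum being over all $1$-Lipschitz $f:\X\to\R$.
\end{itemize}
\end{proposition}

Let $g$ be the density of $\mathcal N(0,\Gamma)$, and write $\norm{\cdot}_\Gamma=\norm{\Gamma^{-1/2}\cdot}$. The evidence and posterior of \eqref{eq:model} are
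\[
\pi(y)=\int g(y-\G(x))\,\mu(dx),\qquad \mu^y(dx)=\frac{g(y-\G(x))}{\pi(y)}\,\mu(dx).
\]
Since $g$ is positive and bounded, every $\mu^y$ inherits the finite moments of $\mu$. The posteriors average to the prior, so
\begin{equation}
\label{eq:tower}
\E^{\pi(y)}M_p(\mu^y)=M_p(\mu)\qquad\text{and hence}\qquad U_p\le2^pM_p(\mu).
\end{equation}

\subsection{Wasserstein-$2$ utility and Gaussian posterior}

We note in passing that \eqref{eq:tower} also replaces the operator computation in \cite[Thm.~2.7]{HMR}. If $\G$ is bounded and linear and $\mu=\mathcal N(0,C_0)$, then $\mu^y=\mathcal N(x_{\rm post}(y),C_{\rm post})$ with $C_{\rm post}$ independent of $y$. Gelbrich's formula \cite{gelbrich} for this pair reads
\[
W_2^2(\mu,\mu^y)=M_2(\mu)+M_2(\mu^y)-2\tr\big((C_0^{1/2}C_{\rm post}C_0^{1/2})^{1/2}\big).
\]
Averaging over $y$ gives $U_2=2\tr C_0-2\tr\big((C_0^{1/2}C_{\rm post}C_0^{1/2})^{1/2}\big)$.

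\section{Stability bounds with Gaussian likelihood}
\label{sec:stability}

Let $(\mu,\G)$ and $(\tmu,\tG)$ be two models of the form \eqref{eq:model} with the same $\Gamma$. A tilde marks the evidence, posterior and utility of the second model. Let $(X,\tX)$ be any coupling of $\mu$ and $\tmu$, independent of $\epsilon$, and set
\[
D_p=\big(\E\norm{X-\tX}^p\big)^{1/p},\qquad \Delta=\big(\E\norm{\G(X)-\tG(\tX)}_\Gamma^2\big)^{1/2}.
\]
We suppose that $\Delta<\infty$, as otherwise there is nothing to prove.

\begin{assumption}[Sub-Gaussian priors]
\label{ass}
There is $\sigma>0$ such that $\E\exp(\norm{X}^2/\sigma^2)\le e$ and $\E\exp(\norm{\tX}^2/\sigma^2)\le e$.
\end{assumption}

This is a normalized form of \cite[Assumption~3.1(ii)]{HMR}. Indeed, if the integral of $\exp(L_2\norm{x}^2)$ is at most $A$ under both priors, then by Jensen's inequality we may take
\begin{equation}
\label{eq:sigma}
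\sigma^2=\max\{1,\log A\}/L_2.
\end{equation}

\begin{theorem}
\label{thm:main}
Under Assumption \ref{ass}, the following bounds hold:
\begin{itemize}
\item[(i)] $\E^{\pi(y)}W_1(\mu^y,\tmu^y)\le D_1+3\sigma\Delta$;
\item[(ii)] $|U_1-\tU_1|\le W_1(\mu,\tmu)+D_1+5\sigma\Delta$;
\item[(iii)] $|U_2-\tU_2|\le6\sigma^2\Delta+4\sigma W_2(\mu,\tmu)+4\sigma\big(\E^{\pi(y)}W_2^2(\mu^y,\tmu^y)\big)^{1/2}$.
\end{itemize}
\end{theorem}

{\bf Likelihood perturbations.} When $\tmu=\mu$, we take $\tX=X$, so that $D_1=0$. This gives \cite[Thm.~3.4]{HMR}, with no regularity required of the forward maps.

\begin{corollary}
Let Assumption \ref{ass} hold with $\tmu=\mu$, and let $\Delta^2=\E^\mu\norm{\G(x)-\tG(x)}_\Gamma^2$. Then
\[
\E^{\pi(y)}W_1(\mu^y,\tmu^y)\le3\sigma\Delta\qquad\text{and}\qquad|U_1-\tU_1|\le5\sigma\Delta.
\]
\end{corollary}

{\bf Prior perturbations.} When $\tG=\G$ is $L_1$-Lipschitz, we take a $W_2$-optimal coupling, so that $D_1\le W_2(\mu,\tmu)$ and $\Delta\le L_1W_2(\mu,\tmu)$. This gives \cite[Thms.~3.5 and~3.7]{HMR}, for every value of $L_1$.

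\begin{corollary}
\label{cor:prior}
Let Assumption \ref{ass} hold, let $\tG=\G$, and suppose that $\norm{\G(x)-\G(x')}_\Gamma\le L_1\norm{x-x'}$ for all $x,x'\in\X$. Then
\begin{align*}
\E^{\pi(y)}W_1(\mu^y,\tmu^y)&\le(1+3\sigma L_1)\,W_2(\mu,\tmu),\\
|U_1-\tU_1|&\le W_1(\mu,\tmu)+(1+5\sigma L_1)\,W_2(\mu,\tmu),\\
|U_2-\tU_2|&\le(4\sigma+6\sigma^2L_1)\,W_2(\mu,\tmu)+4\sigma\big(\E^{\pi(y)}W_2^2(\mu^y,\tmu^y)\big)^{1/2}.
\end{align*}
\end{corollary}

\begin{remark}
Our constants depend on the exponential moment $A$ through \eqref{eq:sigma}. So do the constants in the proofs of \cite{HMR}, although the statements there do not list $A$. The dependence cannot be dropped. On $\R$, take $\Gamma=1$, $\G(x)=\operatorname{dist}(x,2\mathbb Z)$, $\mu=\frac12(\delta_0+\delta_{2n})$ and $\tmu=\frac12(\delta_0+\delta_{2n+1})$. All parameters listed in \cite{HMR} can be chosen independently of $n$, and $W_2(\mu,\tmu)\le1$. However, $U_1=0$ while $\tU_1=c(2n+1)$ with $c>0$ independent of $n$. The maps $0$ and $\G$ with prior $\tmu$ show the same for likelihood perturbations.
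\end{remark}

\subsection{Basic properties}

We regard the two likelihoods as random variables on the space carrying the coupling:
\[
\ell_y=g(y-\G(X)),\qquad \tl_y=g(y-\tG(\tX)).
\]
Then $\pi(y)=\E\ell_y$ and $\tpi(y)=\E\tl_y$, and Bayes' formula becomes
\begin{equation}
\label{eq:bayes}
\pi(y)\int f\,d\mu^y=\E[f(X)\ell_y],\qquad \tpi(y)\int f\,d\tmu^y=\E[f(\tX)\tl_y].
\end{equation}
Define the Hellinger distance $H$ by $H^2=\E\int(\ell_y^{1/2}-\tl_y^{1/2})^2dy$. Completing the square gives $\int\sqrt{g(y-a)g(y-b)}\,dy=\exp(-\norm{a-b}_\Gamma^2/8)$. Hence, with $\xi=\G(X)-\tG(\tX)$,
\begin{equation}
\label{eq:H}
\int\big(\sqrt\pi-\sqrt{\tpi}\big)^2dy\le H^2=2\,\E\big[1-e^{-\norm{\xi}_\Gamma^2/8}\big]\le\min\{\Delta^2/4,\,2\}.
\end{equation}
The first inequality is the reverse triangle inequality in $L^2$, applied to $\ell_y^{1/2}$ and $\tl_y^{1/2}$ for each $y$.

The only lemma we need controls the posterior of the second model when the data come from the first.

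\begin{lemma}
\label{lem:moment}
Under Assumption \ref{ass}, we have $\E^{\pi(y)}M_2(\tmu^y)\le\sigma^2(1+\Delta^2/2)$.
\end{lemma}

\begin{proof}
Let $F(y)=M_2(\tmu^y)/\sigma^2$ and $Y=\G(X)+\epsilon$. The random variable $\log(\ell_Y/\tl_Y)=\frac12\norm{\xi}_\Gamma^2+\langle\xi,\epsilon\rangle_\Gamma$ has mean $\Delta^2/2$. Given $(X,\tX)$, the density of $Y$ is $y\mapsto\ell_y$. Two applications of Jensen's inequality therefore give
\[
e^{\E F(Y)-\Delta^2/2}\le\E\Big[e^{F(Y)}\frac{\tl_Y}{\ell_Y}\Big]=\E^{\tpi(y)}e^{F(y)}\le\E^{\tpi(y)}\!\int e^{\norm{x}^2/\sigma^2}\tmu^y(dx)=\E e^{\norm{\tX}^2/\sigma^2}\le e.\qedhere
\]
\end{proof}

\subsection{Proof of posterior stability}

\begin{proof}[Proof of Theorem \ref{thm:main}, claim (i)]
Fix $y$ and a $1$-Lipschitz function $f$. Subtracting a constant from $f$ does not change $\int f\,d(\mu^y-\tmu^y)$, so we may assume that $\int f\,d\tmu^y=0$. Then $\E[f(\tX)\tl_y]=0$ by \eqref{eq:bayes}, and
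\[
|f(\tX)|=\Big|\int\big(f(\tX)-f(x)\big)\tmu^y(dx)\Big|\le\norm{\tX}+M_2(\tmu^y)^{1/2}=:B_y.
\]
Consequently,
\begin{align*}
\pi(y)\int f\,d(\mu^y-\tmu^y)=\E[f(X)\ell_y]&=\E\big[(f(X)-f(\tX))\ell_y\big]+\E\big[f(\tX)(\ell_y-\tl_y)\big]\\
&\le\E\big[\norm{X-\tX}\ell_y\big]+\E\big[B_y|\ell_y-\tl_y|\big].
\end{align*}
Take the supremum over $f$ and integrate in $y$. Writing $\ell_y-\tl_y=(\ell_y^{1/2}-\tl_y^{1/2})(\ell_y^{1/2}+\tl_y^{1/2})$ and using Cauchy--Schwarz, we obtain
\[
\E^{\pi(y)}W_1(\mu^y,\tmu^y)\le D_1+H\Big[\Big(\E\int B_y^2\,\ell_y\,dy\Big)^{1/2}+\Big(\E\int B_y^2\,\tl_y\,dy\Big)^{1/2}\Big].
\]
Jensen's inequality gives $M_2(\tmu)\le\sigma^2$. By the triangle inequality in $L^2$ and Lemma \ref{lem:moment}, the first square root is at most $\sigma+\sigma(1+\Delta/\sqrt2)$. By \eqref{eq:tower}, the second is at most $2\sigma$. Since $H\le\Delta/2$ and $H\le\sqrt2$, the right-hand side is at most
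\[
D_1+4\sigma H+\sigma\Delta H/\sqrt2\le D_1+3\sigma\Delta.\qedhere
\]
\end{proof}

\subsection{Proof of utility stability}

\begin{proof}[Proof of Theorem \ref{thm:main}, claims (ii) and (iii)]
Both priors satisfy $M_2\le\sigma^2$. They also satisfy $M_4\le2\sigma^4$, because $t^2\le e^t-1$ for $t\ge0$. Thus $2^pM_{2p}^{1/2}\le c_p$ for both, where $c_1=2\sigma$ and $c_2=6\sigma^2$.

For $p\in\{1,2\}$, put $w(y)=W_p(\mu,\mu^y)$, $\tilde w(y)=W_p(\tmu,\tmu^y)$ and $m=\min\{\pi,\tpi\}$. We have $0\le\pi-m\le2\sqrt\pi\,|\sqrt\pi-\sqrt{\tpi}|$. Therefore Cauchy--Schwarz, $W_p\le W_{2p}$, \eqref{eq:H} and \eqref{eq:tower} give
\[
0\le U_p-\int w^pm\,dy\le2H\,U_{2p}^{1/2}\le c_p\Delta.
\]
The number $\tU_p-\int\tilde w^pm\,dy$ lies in $[0,c_p\Delta]$ for the same reason. Hence
\[
|U_p-\tU_p|\le c_p\Delta+\int|w^p-\tilde w^p|\,m\,dy.
\]
The triangle inequality gives $|w-\tilde w|\le W_p(\mu,\tmu)+W_p(\mu^y,\tmu^y)$. For $p=1$, claim (ii) now follows from $m\le\pi$ and claim (i). For $p=2$, Cauchy--Schwarz with $m\le\pi$ and $m\le\tpi$ yields
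\[
\int(w+\tilde w)|w-\tilde w|\,m\,dy\le\big(U_2^{1/2}+\tU_2^{1/2}\big)\Big(W_2(\mu,\tmu)+\big(\E^{\pi(y)}W_2^2(\mu^y,\tmu^y)\big)^{1/2}\Big).
\]
The first factor is at most $4\sigma$ by \eqref{eq:tower}, which proves claim (iii).
\end{proof}

This completes the proof of the three stability theorems of \cite{HMR}.

\section{Stability bounds under moment conditions}
\label{sec:moments}

The posterior term in claim (iii) comes from the use of the triangle inequality. Modifying a transport plan directly removes it, and also removes the need for Assumption \ref{ass} in the utility bounds.

\begin{theorem}
\label{thm:moments}
Let $p\ge1$, and suppose that $M_{2p}(\mu)$ and $M_p(\tmu)$ are finite. Then, for any coupling with $\Delta<\infty$,
\[
|U_p-\tU_p|\le2^{p+1}M_{2p}(\mu)^{1/2}\Delta+p\,2^p\big(M_p(\mu)^{1/p}+D_p\big)^{p-1}D_p.
\]
\end{theorem}

\subsection{Prior stability and empirical measures}

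Let $\tG=\G$ be $L_1$-Lipschitz as in Corollary \ref{cor:prior}, and abbreviate $W=W_2(\mu,\tmu)$. With a $W_2$-optimal coupling, Theorem \ref{thm:moments} gives
\[
|U_1-\tU_1|\le\big(2+4L_1M_2(\mu)^{1/2}\big)W,\qquad
|U_2-\tU_2|\le8\big(L_1M_4(\mu)^{1/2}+M_2(\mu)^{1/2}+W\big)W.
\]
These bounds involve $\tmu$ only through $W$, so they can be averaged over a random $\tmu$. For example, let $\mu=\mathcal N(0,1)$ and let $\tmu$ be the empirical measure of $N\ge3$ independent samples. Then $\E W^2\le C(\log\log N)/N$ with $C$ universal \cite[Cor.~6.14]{BL}, and so
\[
\E|U_p-\tU_p|\le C'(1+L_1)\sqrt{\frac{\log\log N}{N}},\qquad p=1,2,
\]
with $C'$ universal. For $p=1$, this is the rate anticipated in \cite[Sec.~4.1]{HMR}.

\subsection{Proof of Theorem \ref{thm:moments}}

We first keep the prior fixed. The likelihoods in this step need not be Gaussian.

\begin{lemma}
\label{lem:plan}
Let $k(y|x)$ and $k'(y|x)$ be positive, bounded likelihood densities. Let $U_p$ and $U_p'$ be their utilities for a prior $\mu$ with $M_{2p}(\mu)<\infty$, and put $h(y)^2=\int(\sqrt k-\sqrt{k'})^2d\mu$. Then
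\[
|U_p-U_p'|\le2^{p+2}M_{2p}(\mu)^{1/2}\norm{h}_{L^2(\R^d)}.
\]
\end{lemma}

\begin{proof}
Fix $y$, and let $\pi$ and $\pi'$ be the two evidences at $y$. Let $T(y)$ be the optimal cost of transporting $k\mu$ to $\pi\mu$ with cost $\norm{x-z}^p$, and let $\gamma(dx,dz)$ be an optimal plan. Then $U_p=\int T\,dy$. Define $T'$ in the same way from $k'$, and set
\[
a(x)=\frac{k'(y|x)}{k(y|x)},\qquad b=\frac{\pi'}{\pi},\qquad s=\min\{1,a,b\},\qquad\eta=|\sqrt a-1|+|\sqrt b-1|.
\]
The first marginal of $a\gamma$ is $k'\mu$, and the second marginal of $b\gamma$ is $\pi'\mu$. Both have mass $\pi'$. Hence the first marginal of $(a-s)\gamma$ and the second marginal of $(b-s)\gamma$ have equal mass. Adding any coupling of these two measures to $s\gamma$ gives a plan from $k'\mu$ to $\pi'\mu$. Since $s\le1$, it follows that
\[
T'-T\le2^{p-1}\int\big[\norm{x}^p(a-s)+\norm{z}^p(b-s)\big]d\gamma
\le2^p\int\big[\norm{x}^p\sqrt a+\norm{z}^p\sqrt b\,\big]\eta\,d\gamma.
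\]
The last step uses $a-s\le2\sqrt a(\sqrt a-\sqrt s)\le2\sqrt a\,\eta$, and the same bound for $b$.

In $L^2(\gamma)$, the norm of $\sqrt a-1$ is $h(y)$, and the norm of $\sqrt b-1$ is $|\sqrt{\pi'}-\sqrt\pi|\le h(y)$. Cauchy--Schwarz thus gives
\[
T'-T\le2^{p+1}h(y)\Big[\Big(\int\norm{x}^{2p}k'\,d\mu\Big)^{1/2}+\big(\pi'M_{2p}(\mu)\big)^{1/2}\Big].
\]
Each term in the brackets has norm $M_{2p}(\mu)^{1/2}$ in $L^2(dy)$. Integrating in $y$ bounds $U_p'-U_p$ as claimed, and exchanging $k$ and $k'$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:moments}]
Consider the intermediate problem of inferring $X$ from the data $\tG(\tX)+\epsilon$. It has prior $\mu$, likelihood $k'(y|x)=\E[\tl_y\mid X=x]$ and evidence $\tpi$. Denote its posterior by $\nu^y$ and its utility by $U_p'$.

Apply Lemma \ref{lem:plan} with $k(y|x)=g(y-\G(x))$. The reverse triangle inequality in $L^2$, conditionally on $X$, gives $\norm{h}_{L^2}\le H$. Since \eqref{eq:H} does not use Assumption \ref{ass}, we obtain
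\[
|U_p-U_p'|\le2^{p+1}M_{2p}(\mu)^{1/2}\Delta.
\]

Next, reweighting the law of $(X,\tX)$ by $\tl_y/\tpi(y)$ gives a coupling of $\nu^y$ and $\tmu^y$. Therefore
\[
\E^{\tpi(y)}W_p^p(\nu^y,\tmu^y)\le\int\E\big[\norm{X-\tX}^p\,\tl_y\big]dy=D_p^p.
\]
Also $W_p(\mu,\tmu)\le D_p$. The triangle inequalities for $W_p$ and for $L^p(\tpi)$ now give $|(U_p')^{1/p}-\tU_p^{1/p}|\le2D_p$. By \eqref{eq:tower}, $(U_p')^{1/p}\le2M_p(\mu)^{1/p}$, so the mean value theorem yields
\[
|U_p'-\tU_p|\le p\big(2M_p(\mu)^{1/p}+2D_p\big)^{p-1}\,2D_p.
\]
Adding the two estimates proves the theorem.
\end{proof}

\section{Conclusions}
\label{sec:conclusions}

A coupling of the priors places likelihood and prior perturbations on the same footing, and centring the test function removes the normalization constants. After these two steps, the stability theorems of \cite{HMR} reduce to a Hellinger bound and one moment estimate, with no restriction on the Lipschitz constant or the noise level.

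Gaussian noise entered the stability proofs only through \eqref{eq:H} and the mean of the log-likelihood ratio in Lemma \ref{lem:moment}. Extending the results to other positive, bounded likelihoods is therefore a matter of estimating these two quantities.

\begin{thebibliography}{99}

\bibitem{AHP} B.~Acciaio, S.~Hou and G.~Pammer. Estimating causal distances with non-causal ones. arXiv:2506.22421, 2025.

\bibitem{BL} S.~Bobkov and M.~Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. \emph{Mem. Amer. Math. Soc.}, 261(1259), 2019.

\bibitem{BV} F.~Bolley and C.~Villani. Weighted Csisz\'ar--Kullback--Pinsker inequalities and applications to transportation inequalities. \emph{Ann. Fac. Sci. Toulouse Math.}, 14(3):331--352, 2005.

\bibitem{chaloner} K.~Chaloner and I.~Verdinelli. Bayesian experimental design: a review. \emph{Statist. Sci.}, 10(3):273--304, 1995.

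\bibitem{duong} D.-L.~Duong, T.~Helin and J.~R.~Rojo-Garcia. Stability estimates for the expected utility in Bayesian optimal experimental design. \emph{Inverse Problems}, 39, 2023. arXiv:2211.04399.

\bibitem{garbuno} A.~Garbuno-Inigo, T.~Helin, F.~Hoffmann and B.~Hosseini. Bayesian posterior perturbation analysis with integral probability metrics. arXiv:2303.01512, 2023.

\bibitem{gelbrich} M.~Gelbrich. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. \emph{Math. Nachr.}, 147:185--203, 1990.

\bibitem{HMR} T.~Helin, Y.~Marzouk and J.~R.~Rojo-Garcia. Bayesian optimal experimental design with Wasserstein information criteria. arXiv:2504.10092, 2025. Numbering refers to the version of May 2026.

\bibitem{kerrigan} G.~Kerrigan, C.~A.~Naesseth and T.~Rainforth. A geometric approach to optimal experimental design. In \emph{AISTATS}, 2026. arXiv:2510.14848.

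\bibitem{sprungk} B.~Sprungk. On the local Lipschitz stability of Bayesian inverse problems. \emph{Inverse Problems}, 36, 2020. arXiv:1906.07120.

\bibitem{SH} T.~Staudt and S.~Hundrieser. Convergence of empirical optimal transport in unbounded settings. arXiv:2306.11499, 2023.

\bibitem{stuart} A.~M.~Stuart. Inverse problems: a Bayesian perspective. \emph{Acta Numer.}, 19:451--559, 2010.

\bibitem{villani} C.~Villani. \emph{Optimal Transport: Old and New}. Springer, 2009.

\bibitem{wiesel} J.~Wiesel. Measuring association with Wasserstein distances. \emph{Bernoulli}, 28(4), 2022. arXiv:2102.00356.

\bibitem{WLY} D.~Wu, L.~Liang and H.~Yang. Beyond expected information gain: stable Bayesian optimal experimental design with integral probability metrics and plug-and-play extensions. arXiv:2604.21849, 2026.

\end{thebibliography}

\end{document}
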